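# The Price of Hold-Out Data for Bayesian Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta (2019) showed that a Bayesian ambiguity set for a $d$-dimensional parameter can be smaller than a confidence region by a factor of order $\sqrt d$. The guarantee assumes that the robust solution uses no information beyond the $N$ observations that built the set. We determine how large the set must be when an arbitrary rule may select the solution using $M$ further observations.

In the flat-prior Gaussian location model, the least radius and the least mean half-width of a valid set both equal the $1-\epsilon$ quantile of $\sqrt\rho\,\chi_d+\sqrt{1-\rho}\,Z$, where $\rho=M/(N+M)$ and $Z$ is an independent standard normal. The same holds asymptotically, for fixed $d$, under Bernstein–von Mises conditions. In these settings a dimension-free radius is possible exactly when $\rho=O(1/d)$.

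We also prove three finite-sample results. For linear Gaussian hold-out data with total signal-to-noise ratio $s$, we find the exact radius that suffices for all posteriors with finite covariance in all dimensions. It grows as $\exp\{(1+o(1))s/(4\epsilon)\}$. For log-concave posteriors the radius is instead $(1+o(1))\sqrt s+O(1)$, provided the signal-to-noise ratio in each direction is $o(1/\log^2 d)$. For Dirichlet posteriors, with $M$ at most the posterior sample size, we give an explicit relative entropy set with the best possible leading coefficient.

*Key words:* robust optimization, Bayesian statistics, hold-out data, lower bounds

## 1. Introduction

A data-driven robust model replaces an uncertain constraint $g(\theta,x)\le0$ by

$$g(\theta,x)\le 0\qquad\forall\,\theta\in\mathcal P(\mathcal S),\tag{1}$$

where the ambiguity set $\mathcal P(\mathcal S)\subset\mathbb R^d$ is built from a sample $\mathcal S$ of size $N$. For $g$ concave in $\theta$, Gupta (2019) constructs sets for which each solution of (1) is feasible with posterior probability $1-\epsilon$. Their radius, in posterior standard deviations, does not depend on $d$. Credible regions and confidence regions need a radius of order $\sqrt d$.

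Theorem 17 of that paper attaches a condition to this saving: the chosen solution must be independent of $\theta$ given $\mathcal S$. The condition can fail when a hold-out sample breaks ties, or when the objective is re-estimated while the constraints stay fixed. It can also fail when one party publishes a feasible region and a better informed party acts within it. Gupta gives a scalar example in which exact knowledge of $\theta$ raises the violation probability from $\epsilon$ to $2\epsilon$.

That example leaves the size of the effect open. How much additional data can a small set tolerate? Can a different shape tolerate more? How far must the existing sets be enlarged?

The closest quantitative results we know come from adaptive data analysis, where the effect of selection is bounded by an information or stability measure (Dwork et al. 2015, Russo and Zou 2016, Esposito et al. 2021, Zrnic and Jordan 2023). Elder (2016) studies a Bayesian version. Such bounds give sufficient enlargements but do not identify the smallest set. We compare with them in Sec. 4.3. Other Bayesian robust formulations (Shapiro et al. 2023, Dellaporta et al. 2024) do not, to our knowledge, treat this question.

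Our contributions are as follows.

1. We solve the Gaussian problem exactly over all compact convex sets (Thm. 2), and transfer the solution to regular models of fixed dimension as $N\to\infty$ (Thm. 3). No shape keeps a dimension-free size beyond order $N/d$ hold-out observations.
2. For linear Gaussian hold-out data, we find the exact distribution-free radius of the mean–covariance ellipsoid (Thm. 4). It is exponential in the total signal-to-noise ratio. A posterior supported on the vertices of a simplex shows that it cannot be reduced.
3. For the same hold-out data, we show that log-concave posteriors need at most the order of radius required in the isotropic Gaussian case. When the signal in each direction is weak, we obtain the leading constant (Thm. 5).
4. For distributions with finite support, we enlarge Gupta's relative entropy set so that it is valid for every Dirichlet posterior and every hold-out size up to the posterior sample size (Thm. 6).

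Proofs are in the appendix.

### 1.1. Notations

We fix $0<\epsilon<1/2$. The standard normal distribution function and density are $\Phi$ and $\varphi$, and $z=\Phi^{-1}(1-\epsilon)$. The variable $\chi_d$ is the length of a standard normal vector in $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The support function of $\mathcal P$ is $\delta^*(v|\mathcal P)=\max_{\theta\in\mathcal P}v^T\theta$. All ambiguity sets are nonempty, compact and convex.

## 2. Model Setup and Background

Unless stated otherwise, probabilities are conditional on $\mathcal S$. The posterior of $\theta$ has mean $\mu$ and nonsingular covariance $\Sigma$. If necessary, we work in the affine hull of its support. The hold-out data are denoted by $W$, and $\pi_W$ is the law of $\theta$ given $\mathcal S$ and $W$. The ambiguity set may depend on $\mathcal S$ but not on $W$.

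Let $\mathcal G$ be the class of jointly measurable functions $g(\theta,x)$ that are closed and concave in $\theta$.

**Definition 1 (Hold-Out Feasibility).** A set $\mathcal P$ is *valid* if $\mathbb P\big(g(\theta,x(W))>0\big)\le\epsilon$ for every $g\in\mathcal G$ and every measurable rule $x(\cdot)$ whose values satisfy (1).

For constant $W$, this is Gupta's posterior feasibility guarantee. The separation argument of Bertsimas et al. (2018) carries over. Define

$$V(\mathcal P)=\mathbb E\,\sup_{|v|=1}\ \pi_W\big(v^T\theta>\delta^*(v|\mathcal P)\big).\tag{2}$$

**Theorem 1.** *The supremum of the violation probabilities in Def. 1 equals $V(\mathcal P)$. It also equals the supremum of $\mathbb P\big(v(W)^T\theta>\delta^*(v(W)|\mathcal P)\big)$ over measurable unit vectors $v(W)$.*

Independent randomization does not change $\pi_W$. Randomized rules are therefore covered, and adding noise to $W$ cannot increase $V$.

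To measure size, let $K=\Sigma^{-1/2}(\mathcal P-\mu)$ and put

$$\operatorname{rad}(\mathcal P)=\max_{y\in K}|y|,\qquad \operatorname{wid}(\mathcal P)=\int\delta^*(u|K)\,du,$$

where $du$ is the uniform probability on the unit sphere. The mean half-width $\operatorname{wid}(\mathcal P)$ is the average safety margin over linear constraints. It is at most $\operatorname{rad}(\mathcal P)$.

Define

$$\mathcal E(R)=\{\theta:|\Sigma^{-1/2}(\theta-\mu)|\le R\},\qquad R^*=\inf\{R\ge 0:\mathcal E(R)\text{ is valid}\}.$$

Every valid set has radius at least $R^*$. Gupta's near-optimality requires an asymptotic radius of at most $\alpha z$, with $\alpha$ independent of $d$.

**Remark 1.** On a bounded parameter space, $V$ is unchanged if we only allow constraints that are affine in $\theta$ and convex in a decision $x\in\mathbb R^2$. Indeed, finitely many directions $v_j$ approximate (2). Choose distinct points $x_j$ on the unit circle and smooth, compactly supported functions with $v(x_j)=v_j$ and $h(x_j)=\delta^*(v_j|\mathcal P)$. For large $\lambda$, the function $v(x)^T\theta-h(x)+\lambda(|x|^2-1)$ is convex in $x$, and every $x_j$ satisfies (1).

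## 3. Optimal Sets and Their Asymptotic Size

### 3.1. The Gaussian Model

Suppose observations are independent $\mathcal N(\theta,\Lambda)$ vectors with $\Lambda$ known, the prior is flat, and $W$ consists of $M$ new observations. Put $\rho=M/(N+M)$. Then

$$\Sigma^{-1/2}(\theta-\mu)=\sqrt\rho\,U+\sqrt{1-\rho}\,U',\tag{3}$$

where $U$ and $U'$ are standard normal, $U$ is a function of $W$, and $U'$ is independent of $W$.

Let $r(\rho,d)$ be the $1-\epsilon$ quantile of $\sqrt\rho\,\chi_d+\sqrt{1-\rho}\,Z$, with $Z$ an independent standard normal.

**Theorem 2.** *Under (3) with $0<\rho<1$, every ambiguity set satisfies*

$$V(\mathcal P)\ \ge\ \mathbb P\big(\sqrt\rho\,\chi_d+\sqrt{1-\rho}\,Z>\operatorname{wid}(\mathcal P)\big),\tag{4}$$

*with equality for the ellipsoids $\mathcal E(R)$. The set $\mathcal E(r(\rho,d))$ is the unique valid set of least mean half-width, and $R^*=r(\rho,d)$. Moreover,*

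$$\max\{z,\sqrt{\rho d}-2\}\le r(\rho,d)\le\sqrt{\rho d}+\sqrt{2\log(1/\epsilon)},\tag{5}$$

*and $r(\rho,d)\to\sqrt s+z$ when $d\to\infty$ and $\rho d\to s<\infty$.*

As $\rho\to0$, we recover Gupta's asymptotically optimal radius $z$. As $\rho\to1$, we recover the radius of the credible ellipsoid.

An ordinary optimizer can attain the worst case. Take $\mu=0$ and $\Sigma=I$. Maximize the updated load $\mathbb E[\theta|W]^Tx$ subject to the capacity constraint $\theta^Tx\le1$ for all $\theta\in\mathcal E(R)$. The unique solution is $U/(R|U|)$, and its violation probability is exactly $V(\mathcal E(R))$.

### 3.2. Regular Models

Let $\mathcal S$ be the first $N$ terms of a data sequence and $W$ the next $M_N$ terms. Write $\mu_N,\Sigma_N$ for the posterior moments after $N$ terms. We use the Bernstein–von Mises conditions from Assumption 3 of Gupta (2019).

**Assumption 1.** For prior-almost every $\theta^*$, there is a positive definite matrix $\mathcal I(\theta^*)$ such that the following hold in probability under $\theta^*$:

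- $N\Sigma_N\to\mathcal I(\theta^*)^{-1}$;
- the posterior law of $\sqrt N(\theta-\mu_N)$ converges in total variation to $\mathcal N(0,\mathcal I(\theta^*)^{-1})$.

**Theorem 3.** *Fix $d$, suppose Assumption 1 holds, and let $M_N/(N+M_N)\to\rho\in(0,1)$. Then the infima of $\operatorname{rad}$ and of $\operatorname{wid}$ over valid sets both converge to $r(\rho,d)$, in probability under the marginal law of $\mathcal S$.*

Near-optimality is thus achievable precisely when $\rho d$ stays bounded. For example, at $\epsilon=0.1$, Gupta's relative entropy and mean–covariance sets have asymptotic radii $\sqrt{2\log10}$ and $3$. For large $d$, they remain valid up to about $0.75N/d$ and $2.95N/d$ hold-out observations, respectively.

## 4. Constructing Valid Sets in Finite Samples

We now allow a non-Gaussian posterior and arbitrary dimension. In Secs. 4.1–4.3 the hold-out data are

$$W=B\theta+\zeta,\qquad \zeta\sim\mathcal N(0,I)\text{ independent of }\theta,\tag{6}$$

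for a known matrix $B\neq0$. This covers Gaussian location and linear regression models with known noise covariance. Define

$$T=\Sigma^{1/2}B^TB\Sigma^{1/2},\qquad s=\operatorname{tr}T,\qquad t=\|T\|.$$

Here $s$ is the total signal-to-noise ratio, and $t$ is the largest ratio in a single direction. In Sec. 3.1, $s=dM/N$ and $t=M/N$.

### 4.1. A General Construction

Without hold-out data, Cantelli's inequality shows that the radius $\sqrt{1/\epsilon-1}$ works for every posterior (Gupta 2019, Thm. 3). The next result is its exact counterpart under (6). Let

$$p(s)=\inf_{\epsilon<q\le1}\ q\,\Phi\!\left(\Phi^{-1}(\epsilon/q)-\sqrt{s/q}\right),\qquad \bar R(s)=\sqrt{\frac1{p(s)}-1}.\tag{7}$$

Note that $p(0)=\epsilon$.

**Theorem 4.** *Let $s>0$.*

1. *Under (6), $\mathcal E(\bar R(s))$ is valid in every dimension and for every posterior with finite, nonsingular covariance.*
2. *Let $0\le R<\bar R(s)$. For all sufficiently large $d$, there is a posterior on $d+1$ points with $T=(s/d)I$ for which no set of radius at most $R$ is valid.*
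3. *As $s\to\infty$, $\log\bar R(s)=(1+o(1))\,s/(4\epsilon)$.*

At $\epsilon=0.1$ we have $\bar R(0)=3$. Taking $q=0.2$ in (7) gives $\bar R(1)>19$ and $\bar R(4)>1100$. The corresponding Gaussian radii for large $d$ are $1.28$, $2.28$ and $3.28$.

Part 2 concerns the worst posterior. Any finitely supported law is the posterior of a suitable prior when the likelihood of $\mathcal S$ is positive. We do not claim that such posteriors are typical.

The proof adapts devices from Gaussian channel coding: a hypothesis testing converse and nearly orthogonal signals (Polyanskiy et al. 2011), and an envelope argument for average power constraints (Vazquez-Vilar 2021).

### 4.2. Log-Concave Posteriors

Let $\ell=\log(ed)$.

**Theorem 5.** *There are constants $c,C>0$, depending only on $\epsilon$, such that the following hold under (6) for every log-concave posterior.*

1. *If $t\le c/\ell^2$, then $|R^*-\sqrt s|\le C\big(1+\ell\sqrt{ts}\big)$.*
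2. *For every $t$, $R^*\le C\big(1+\sqrt{d\min\{t,1\}}\big)$.*

Consider the Gaussian location model with any log-concave prior, including a uniform prior on a convex body. The Brascamp–Lieb inequality gives $\Sigma\preceq\Lambda/N$, so $t\le M/N$. Part 2 then yields $R^*=O(1+\sqrt{\rho d})$ for every sample and all $N,M,d$. By Thm. 2, the flat prior attains this order.

The proof views the hold-out data as a run of Eldan's (2013) stochastic localization. It uses the standard covariance argument for that process, together with bounds of Klartag (2023) and Guan (2024).

### 4.3. Comparison with Information Bounds

Let $V_0$ be the value of (2) without hold-out data. Under (6), the mutual information between $\theta$ and $W$ is at most $s/2$. The data processing inequality therefore gives

$$V\log(1/V_0)\le s/2+\log2.$$

With Cantelli's inequality, this yields the exponent in Thm. 4(3) as an upper bound. Thm. 4 supplies the exact radius and shows that exponential growth is necessary.

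With the exponential tails of a log-concave law, the information bound yields $R^*=O(1+s)$. In its range, Thm. 5(1) replaces $s$ by $\sqrt s$ and gives a matching lower bound.

### 4.4. Distributions with Finite Support

Let $\theta$ be a probability vector on $d$ outcomes, with a Dirichlet posterior of parameter $\tau>0$. Put $n=\sum_i\tau_i$, so that $\mu=\tau/n$. Given $\theta$, let $W$ consist of $M$ independent draws from $\theta$.

Gupta (2019, Thm. 5) proves that, without hold-out data, the set

$$\Big\{\theta\in\Delta_d:\ \sum_i\tau_i\log(\mu_i/\theta_i)\le\Gamma^2\Big\}\tag{8}$$

is valid for $\Gamma^2=\log(1/\epsilon)$. Here $\Delta_d$ is the probability simplex.

**Theorem 6.** *For every $d$, every $\tau>0$ and every $M\le n$, the set (8) is valid with*

$$\Gamma=\sqrt{\frac{dM}{2n}}+4\sqrt{\log(2/\epsilon)}.$$

*The statement becomes false if the first term is multiplied by a constant less than one, even if the second is replaced by any function of $\epsilon$.*

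Only the radius changes, so the robust counterpart is as tractable as before.

## 5. Conclusion

In regular models, the full $\sqrt d$ saving of Bayesian ambiguity sets lasts for order $N/d$ additional observations. Beyond that point, a set that must protect against every selection rule has to be rebuilt or enlarged. Without restrictions on the posterior, the necessary enlargement can be exponential in the signal-to-noise ratio.

Our lower bounds concern unrestricted selection. Choosing among a few fixed candidates can cost much less. We also leave open whether $R^*=O(1+\sqrt s)$ holds for all log-concave posteriors without the restriction on $t$ in Thm. 5(1).

## Appendix: Proofs

### Proof of Thm. 1

The support function is continuous. By Fatou's lemma, the probability inside (2) is lower semicontinuous in $v$. The supremum may therefore be taken over a fixed countable dense set. It is measurable, and measurable rules $v(W)$ approach it. This proves the second assertion.

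Taking $g(\theta,(v,h))=v^T\theta-h$ with $h=\delta^*(v|\mathcal P)$ shows that the supremum in Def. 1 is at least $V(\mathcal P)$.

Conversely, let $x$ satisfy (1). For each integer $k\geq 1$, the set $\{\theta:g(\theta,x)\ge1/k\}$ is closed, convex and disjoint from the compact set $\mathcal P$. It thus lies in an open half-space $\{v^T\theta>\delta^*(v|\mathcal P)\}$, and its $\pi_W$-probability is at most the supremum in (2). Let $k\to\infty$, set $x=x(W)$ and take expectations. ∎

### Proof of Thm. 2

Let $K$ be the standardized set, let $w=\operatorname{wid}(\mathcal P)$, and define

$$b_K(y)=\max_{|u|=1}\{u^Ty-\delta^*(u|K)\},\qquad K_h=\{y:b_K(y)\le h\}\quad(h\in\mathbb R).$$

Given $W$, the standardized parameter is $\mathcal N(\sqrt\rho\,U,(1-\rho)I)$. Hence

$$V(\mathcal P)=\mathbb E\,\Phi\!\left(\frac{b_K(\sqrt\rho\,U)}{\sqrt{1-\rho}}\right)=1-\mathbb P\big(\sqrt\rho\,U\in K_{\sqrt{1-\rho}\,Z}\big).\tag{9}$$

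If $K_h$ is nonempty, then $\delta^*(u|K_h)\le\delta^*(u|K)+h$ for every unit $u$. Its mean half-width is thus at most $w+h$, and in particular $w+h\ge0$.

Urysohn's inequality states that balls maximize volume among convex bodies of given mean width. So the volume of $K_h$ is at most that of a ball of radius $w+h$. Among sets of given volume, the centered ball maximizes the probability under $\mathcal N(0,\rho I)$, uniquely up to null sets. Consequently, for every $h$,

$$\mathbb P(\sqrt\rho\,U\in K_h)\le\mathbb P(\sqrt\rho\,\chi_d\le w+h),\tag{10}$$

with equality when $K$ is a centered ball. Substituting in (9) and using the symmetry of $Z$ proves (4).

The right side of (4) is continuous and strictly decreasing in $w$. Valid sets therefore have $w\ge r:=r(\rho,d)$, and $\mathcal E(r)$ is valid.

Suppose $\mathcal P$ is valid and $w=r$. Then equality holds in (10) for almost every $h>0$. For those $h$, the closed convex set $K_h$ is the centered ball of radius $r+h$. Since $K=\bigcap_{h>0}K_h$, we obtain $\mathcal P=\mathcal E(r)$.

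It remains to estimate $r$. The variable $F=\sqrt\rho\,|U|+\sqrt{1-\rho}\,Z$ is at least the standard normal variable $\sqrt\rho\,U_1+\sqrt{1-\rho}\,Z$, so $r\ge z$.

Also, $F$ is a 1-Lipschitz function of $(U,Z)$, and $\sqrt{\rho d}-1\le\mathbb EF\le\sqrt{\rho d}$. Gaussian concentration gives the upper bound in (5). Since $\operatorname{Var}F\le1$, the median of $F$ is at least $\mathbb EF-1$, which gives the remaining lower bound.

Finally, if $d\to\infty$ and $\rho d\to s$, then $F$ converges in law to $\sqrt s+Z$. ∎

### Proof of Thm. 3

Put $Y=\Sigma_N^{-1/2}(\theta-\mu_N)$ and $m=\Sigma_N^{-1/2}(\mu_{N+M_N}-\mu_N)$. Define two total variation distances:

- $e_N$, between the law of $Y$ given $\mathcal S$ and $\mathcal N(0,I)$;
- $e_N'$, between the law of $Y$ given $(\mathcal S,W)$ and $\mathcal N(m,(1-\rho)I)$.

Apply Assumption 1 at sample sizes $N$ and $N+M_N$. Both distances tend to zero in probability under almost every $\theta^*$, and hence under the marginal law of the data. Since $e_N'\le1$, also $\mathbb E[e_N'|\mathcal S]\to0$ in probability. Every subsequence has a further subsequence along which $e_N$ and $\mathbb E[e_N'|\mathcal S]$ tend to zero almost surely. We argue along it.

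For each $\xi\in\mathbb R^d$, computing the characteristic function of $Y$ in two ways gives

$$\mathbb E[e^{i\xi^Tm}|\mathcal S]\,e^{-(1-\rho)|\xi|^2/2}\to e^{-|\xi|^2/2}.$$

The conditional law of $m$ thus converges weakly to $\mathcal N(0,\rho I)$.

For every $\mathcal P$, with standardization $K$,

$$\Big|V(\mathcal P)-\mathbb E\big[\Phi\big(b_K(m)/\sqrt{1-\rho}\big)\,\big|\,\mathcal S\big]\Big|\le\mathbb E[e_N'|\mathcal S].$$

Each $b_K$ is 1-Lipschitz, and weak convergence is uniform over uniformly bounded, uniformly Lipschitz functions. The difference between $V(\mathcal P)$ and the Gaussian expression (9) therefore tends to zero uniformly in $\mathcal P$.

Fix $\eta>0$. By (4), eventually $\mathcal E(r(\rho,d)+\eta)$ is valid, and no set of mean half-width at most $r(\rho,d)-\eta$ is valid. ∎

### Proof of Thm. 4

By an affine change of variables, assume $\mu=0$ and $\Sigma=I$. Then $\mathbb E|B\theta|^2=s$.

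*Part 1.* Fix a rule $v(\cdot)$ with unit values and put $R=\bar R(s)$. Define

$$\alpha(\theta)=\mathbb P\big(v(\zeta)^T\theta>R\mid\theta\big),\qquad \beta(\theta)=\mathbb P\big(v(B\theta+\zeta)^T\theta>R\mid\theta\big).$$

By Thm. 1, it suffices to show $\mathbb E\beta\le\epsilon$. Since $\zeta$ is independent of $\theta$, the variable $v(\zeta)^T\theta$ has mean zero and variance one. Cantelli's inequality gives $\mathbb E\alpha\le1/(1+R^2)=p(s)$.

For $\lambda>1$ and $b\ge0$, let

$$H_\lambda(b)=\sup_y\{\Phi(y)-\lambda\Phi(y-\sqrt b)\}.$$

The Neyman–Pearson lemma, applied for each fixed $\theta$, gives

$$\beta(\theta)\le\lambda\alpha(\theta)+H_\lambda(|B\theta|^2).\tag{11}$$

We next find the least concave majorant of $H_\lambda$. Put $L=\log\lambda$. For $b>0$, the supremum is attained at $y=\sqrt b/2-L/\sqrt b$. Differentiating,

$$H_\lambda'(b)=\frac{\varphi(\sqrt b/2-L/\sqrt b)}{2\sqrt b},\qquad (\log H_\lambda')'(b)=\frac{4L^2-4b-b^2}{8b^2}.$$

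Thus $H_\lambda$ is strictly convex up to $b^\circ=2\sqrt{1+L^2}-2$ and strictly concave afterwards. Also $H_\lambda(0)=H_\lambda'(0+)=0$ and $H_\lambda\le1$.

It follows that $H_\lambda(b)/b$ has a unique maximizer $b_\lambda>b^\circ$. The least concave majorant is linear on $[0,b_\lambda]$ and equals $H_\lambda$ beyond. Its value at $s$ is $q_\lambda H_\lambda(s/q_\lambda)$, where $q_\lambda=\min\{1,s/b_\lambda\}$.

Let $y_\lambda$ attain $H_\lambda(s/q_\lambda)$. Taking expectations in (11) and applying Jensen's inequality to the majorant gives

$$\mathbb E\beta\le q_\lambda\Phi(y_\lambda)+\lambda\Big[p(s)-q_\lambda\Phi\big(y_\lambda-\sqrt{s/q_\lambda}\big)\Big].\tag{12}$$

It remains to choose $\lambda$. The point $b_\lambda$ is a simple root of $bH_\lambda'(b)-H_\lambda(b)$, so it is continuous in $\lambda$. Hence so is $q_\lambda\Phi(y_\lambda)$. Consider the two limits.

- As $\lambda\to\infty$, we have $b^\circ\to\infty$. So $q_\lambda\Phi(y_\lambda)\to0$.
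- As $\lambda\downarrow1$, $H_\lambda(b)\to2\Phi(\sqrt b/2)-1$, whose ratio to $b$ is unbounded near zero. Since $\max_bH_\lambda(b)/b\le1/b_\lambda$, we get $b_\lambda\to0$. So $q_\lambda\Phi(y_\lambda)\to\Phi(\sqrt s/2)>\epsilon$.

Some $\lambda$ therefore satisfies $q_\lambda\Phi(y_\lambda)=\epsilon$. For this value, $q_\lambda\in(\epsilon,1]$ and $y_\lambda=\Phi^{-1}(\epsilon/q_\lambda)$. The bracket in (12) is nonpositive by (7), and $\mathbb E\beta\le\epsilon$.

*Part 2.* We have $p(s)<1/(1+R^2)$. By continuity, there are $\epsilon<\epsilon'<q<1$ such that

$$q\Phi(h)<\frac1{1+R^2},\qquad\text{where } h=\Phi^{-1}(\epsilon'/q)-\sqrt{s/q}.$$

Let $J$ take the values $0,1,\dots,d$ with probabilities $\omega_0=1-q$ and $\omega_j=q/d$ for $j\ge1$. Let $\sqrt\omega\in\mathbb R^{d+1}$ be the vector of their square roots, and identify its orthogonal complement with $\mathbb R^d$. With $e_j$ the coordinate vectors, set

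$$y_j=e_j/\sqrt{\omega_j}-\sqrt\omega,\qquad\theta=y_J.$$

Then $\theta$ has mean zero and identity covariance on that complement, and

$$y_i^Ty_j=\mathbb 1\{i=j\}/\omega_j-1.\tag{13}$$

Take $W=\sqrt{s/d}\,\theta+\zeta$. Define

$$G_j=y_j^TW/|y_j|,\qquad \mathcal F=\{j\ge1:G_j>-h\},\qquad f=\sum_{j\in\mathcal F}\omega_j.$$

Given $J$, the variables $G_1,\dots,G_d$ are jointly normal with unit variances. By (13), their pairwise correlations are $O(1/d)$. Their means are $O(1/d)$ as well, except that for $J\geq1$ the mean of $G_J$ tends to $\sqrt{s/q}$.

Chebyshev's inequality now shows that $f\to q\Phi(h)$ in probability as $d\to\infty$. In addition,

$$\mathbb P(J\in\mathcal F)\to q\,\Phi\big(h+\sqrt{s/q}\big)=\epsilon'.$$

When $f>0$, choose

$$v(W)=\frac{\sum_{j\in\mathcal F}\omega_jy_j}{\sqrt{f(1-f)}}.$$

By (13), this is a unit vector, and $v(W)^T\theta=\sqrt{1/f-1}$ on the event $J\in\mathcal F$. The quantity $\sqrt{1/f-1}$ exceeds $R$ with probability tending to one. Hence $\liminf_dV(\mathcal E(R))\ge\epsilon'>\epsilon$, and for large $d$ no subset of $\mathcal E(R)$ is valid.

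*Part 3.* Every term in (7) is at least $\epsilon\,\Phi(-z-\sqrt{s/\epsilon})$. This gives $-\log p(s)\le(1+o(1))s/(2\epsilon)$. Each fixed $q>\epsilon$ gives $-\log p(s)\ge(1+o(1))s/(2q)$. Let $q\downarrow\epsilon$. ∎

### Proof of Thm. 5

We use three known results. The constants $C_0,C_1$ are universal.

- **(K)** If a log-concave law on $\mathbb R^d$ has covariance $A$, then $\operatorname{Var}f\le C_0\,\ell\,\|A\|\,\mathbb E|\nabla f|^2$ for smooth $f$ (Klartag 2023).
- **(G)** If $\theta$ is log-concave with mean zero and identity covariance, and $A(t)=\operatorname{Cov}(\theta\mid\sqrt t\,\theta+\zeta)$, then $\mathbb E\operatorname{tr}A(t)^2\le C_0d$ for all $t>0$ (Guan 2024).
- **(BL)** In the setting of (G), $\|A(t)\|\le1/t$ (the Brascamp–Lieb inequality).

Assume $\mu=0$ and $\Sigma=I$. Observing $W$ is equivalent to observing, for $0\le u\le1$, the process $uT^{1/2}\theta$ plus a standard Brownian motion. The posterior $\pi_u$ at time $u$ is log-concave. Its mean and covariance satisfy the filtering equations

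$$dm_u=A_uT^{1/2}d\beta_u,\qquad dA_u=\sum_jG_{j,u}\,d\beta_{j,u}-A_uTA_u\,du.\tag{14}$$

Here $\beta$ is the innovation Brownian motion, and $G_{j,u}=\mathbb E_{\pi_u}[yy^T(T^{1/2}y)_j]$ with $y=\theta-m_u$.

*Part 1.* We first show that $A_u$ stays close to $I$. For a unit vector $e$, let $G=\mathbb E_{\pi_u}[yy^T(e^Ty)]$. By Cauchy–Schwarz and (K),

$$\|G\|_F^2=\mathbb E_{\pi_u}[(y^TGy)(e^Ty)]\le\sqrt{\|A_u\|\operatorname{Var}_{\pi_u}(y^TGy)}\le\sqrt{4C_0\ell\|A_u\|^3}\ \|G\|_F.$$

Since $\sum_j|G_{j,u}e|^2=\|GT^{1/2}\|_F^2\le t\|G\|_F^2$, it follows that

$$\sum_jG_{j,u}^2\preceq C_1\ell t\,I\qquad\text{whenever }\|A_u\|\le2.\tag{15}$$

Put $a=\sqrt{2C_1\ell t\log(4d/\epsilon)}$ and $\eta=a+4t$. If $c$ is small enough, then $\eta\le1$, and $\eta\le C'\ell\sqrt t$ for a constant $C'$ depending only on $\epsilon$. Let $\sigma$ be the first time at which $\|A_u-I\|=\eta$, with $\sigma=\infty$ if there is none. Let $Q_u$ be the martingale part of $A_u$, started at zero and stopped at $\sigma$.

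For symmetric matrices, the second derivative of $\operatorname{tr}e^X$ in direction $G$ is at most $\operatorname{tr}(e^XG^2)$. This follows by diagonalizing $X$ and bounding logarithmic means by arithmetic means. By Itô's formula and (15),

$$e^{-\lambda^2C_1\ell tu/2}\operatorname{tr}e^{\lambda Q_u}$$

is a supermartingale for every real $\lambda$. The maximal inequality with $\lambda=\pm a/(C_1\ell t)$ gives

$$\mathbb P\Big(\sup_{u\le1}\|Q_u\|\ge a\Big)\le2d\,e^{-a^2/(2C_1\ell t)}=\epsilon/2.$$

Up to time $\min\{\sigma,1\}$, the accumulated drift of $A_u$ has norm at most $4t$. Hence $\mathbb P(\sigma\le1)\le\epsilon/2$.

Now let $v$ be any unit vector depending on the observations, and put

$$X=|m_1|+v^T(\theta-m_1).$$

Then $v^T\theta\le X$, with equality for $v=m_1/|m_1|$. We have three estimates:

$$\mathbb E\big[|m_1-T^{1/2}\beta_1|^2;\ \sigma>1\big]\le\eta^2s,$$

$$\mathbb E\big(|T^{1/2}\beta_1|-\sqrt s\big)^2\le\frac{\operatorname{Var}|T^{1/2}\beta_1|^2}{s}=\frac{2\operatorname{tr}T^2}{s}\le2t,$$

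$$\mathbb E\big[(v^T(\theta-m_1))^2;\ \sigma>1\big]\le2.$$

The first is Itô's isometry for the stopped integral of $(A_u-I)T^{1/2}$. The third holds because $\|A_1\|\le2$ on $\{\sigma>1\}$. Together they give

$$\mathbb E[(X-\sqrt s)^2;\ \sigma>1]\le(\eta\sqrt s+3)^2.$$

With $h=(\eta\sqrt s+3)\sqrt{2/\epsilon}$, Markov's inequality yields $\mathbb P(|X-\sqrt s|\ge h)\le\epsilon$.

Applied to arbitrary $v$, this proves $R^*\le\sqrt s+h$. Applied to $v=m_1/|m_1|$, it gives $\mathbb P(v^T\theta>\sqrt s-h)\ge1-\epsilon>\epsilon$, so $R^*\ge\sqrt s-h$.

*Part 2.* If $t\le c/\ell^2$, use Part 1 and $s\le td$.

Otherwise, we may replace $T$ by $tI$. This can only increase $V$, because the original observation can be simulated from $\sqrt t\,\theta+\zeta$ by a linear map and independent noise. By (14) and (G),

$$\mathbb E|m_1|^2=\int_0^t\mathbb E\operatorname{tr}A(u)^2\,du\le C_0td.$$

By (BL), every rule with unit values then satisfies $\mathbb E(v^T\theta)^2\le C_0td+1/t$. In this range $1/t\le t\ell^4/c^2$, which is at most a constant times $td$. We also always have $\mathbb E(v^T\theta)^2\le\mathbb E|\theta|^2=d$. Markov's inequality completes the proof. ∎

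### Proof of Thm. 6

Put $\kappa=dM/(2n)$, $L=\log(2/\epsilon)$ and $\psi(u)=u-1-\log u$. On the simplex, define

$$D(\theta)=\sum_i\tau_i\log(\mu_i/\theta_i)=\sum_i\tau_i\,\psi(\theta_i/\mu_i).$$

From $\psi(u)=\int_1^u(x-1)x^{-1}dx$ we obtain

$$(u-1)^2\le2\max\{1,u\}\,\psi(u).\tag{16}$$

*Step 1: a triangle inequality.* For $u,y>0$, we claim that

$$\sqrt{\psi(uy)}\le\sqrt{\psi(u)}+\sqrt{\max\{1,u\}\psi(y)}.\tag{17}$$

If $u\le1$, use $\psi(uy)=\psi(u)+\psi(y)+(u-1)(y-1)$. The last term is positive only if $y<1$. In that case (16) bounds it by $2\sqrt{\psi(u)\psi(y)}$.

If $u>1$, use $\psi(uy)=\psi(u)+u\psi(y)+(u-1)\log y$. The last term is positive only if $y>1$. In that case (16) and $\log^2y\le2\psi(y)$ bound it by $2\sqrt{u\psi(u)\psi(y)}$. This proves (17).

Let $\tau'$ be the Dirichlet parameter after observing $W$, and let $\mu'=\tau'/(n+M)$. Then $\tau_i\max\{1,\mu_i'/\mu_i\}\le\tau_i'$. By (17) and Minkowski's inequality,

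$$\sum_i\tau_i'\,\psi(\theta_i/\mu_i')\le L\quad\Longrightarrow\quad\sqrt{D(\theta)}\le\sqrt{D(\mu')}+\sqrt L.$$

The condition on the left defines Gupta's set for the updated posterior at level $\epsilon/2$. Whenever $\sqrt{D(\mu')}\le\sqrt\kappa+3\sqrt L$, our set contains it, and the supremum in (2) is at most $\epsilon/2$. It remains to show that this event fails with probability at most $\epsilon/2$.

*Step 2: movement of the posterior mean.* Reveal the hold-out observations one at a time. After $j$ observations, let $a$ be the Dirichlet parameter, $k=n+j$ and $D_j=D(a/k)$. Thus $D_0=0$ and $D_M=D(\mu')$.

The next outcome is $i$ with probability $a_i/k$, and then

$$D_{j+1}-D_j=n\log(1+1/k)-y_i,\qquad y_i=\tau_i\log(1+1/a_i)\in[0,1].$$

Write $y_i=\tau_i/a_i-\gamma_i$. Since $\tau_i\le a_i$, we have $0\le\gamma_i\le\min\{1,1/(2a_i)\}$. The conditional mean of the increment is therefore at most

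$$\frac nk-\sum_i\frac{a_i}k\frac{\tau_i}{a_i}+\sum_i\frac{a_i}k\gamma_i\le\frac d{2n}.$$

Put $u_i=a_i/(k\mu_i)$, so that $u_i\ge n/k$. By (16),

$$\sum_i\frac{a_i}k\Big(\frac{\tau_i}{a_i}-\frac nk\Big)^2=\frac{n^2}{k^2}\sum_i\mu_i\frac{(u_i-1)^2}{u_i}\le\frac{2D_j}k.$$

Also $\sum_i(a_i/k)\gamma_i^2\le d/(2k)$. The conditional variance of the increment is thus at most $(4D_j+d)/n$.

Let $x=6\sqrt{\kappa L}+9L$, and stop when $D_j$ first exceeds $\kappa+x=(\sqrt\kappa+3\sqrt L)^2$. The accumulated conditional mean is at most $\kappa$, so stopping by time $M$ requires the martingale part to exceed $x$. That martingale has increments at most one. Since $M\le n$, its predictable variance up to stopping is at most $6\kappa+4x$.

Freedman's (1975) inequality states that a martingale with increments at most one reaches $x$, while its predictable variance is at most $w$, with probability at most $\exp\{-x^2/(2w+2x/3)\}$. Therefore

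$$\mathbb P(D_M>\kappa+x)\le\exp\Big(-\frac{x^2}{12\kappa+9x}\Big)\le e^{-L}=\frac\epsilon2.$$

This proves validity.

*Step 3: sharpness.* Suppose $\Gamma=b\sqrt{dM/(2n)}+C_\epsilon$ always gave a valid set. Take the uniform prior, fix $d$, and let $N\to\infty$ with $M/N\to t\in(0,1)$. This model satisfies Assumption 1 in affine dimension $d-1$.

The quadratic form of $\Sigma^{-1}$ is $(n+1)\sum_i(\theta_i-\mu_i)^2/\mu_i$. A second-order expansion of $D$ therefore shows that the radius of (8) tends to $b\sqrt{dt}+\sqrt2\,C_\epsilon$. Thm. 3 and (5) force

$$b\sqrt{dt}+\sqrt2\,C_\epsilon\ \ge\ \sqrt{\frac{(d-1)t}{1+t}}-2.$$

Letting $d\to\infty$ and then $t\to0$ gives $b\ge1$. ∎
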